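\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\er}{er}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Pr}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Short Proofs of the Tight Uniform Convergence Bounds for Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontorovich and Larsen proved that halfspaces in $\R^d$, $d\ge2$, attain the worst-case first-order VC bound. They also showed that homogeneous halfspaces in the plane are an exception: no logarithm is needed on a single risk band, and a $\ln\ln n$ term is needed across all bands. We give short, self-contained proofs of these theorems at full strength. All three lower bounds come from one application of Chebyshev's inequality to an average of likelihood ratios. The argument uses no binomial tail estimates, negative dependence or VC theory, and it gives success probability $0.99$. The agnostic upper bounds follow by cutting each error set into two threshold sets and applying Doob's inequality.
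\end{abstract}

\section{Introduction}
Halfspaces are the standard test case for bounds on generalization. A halfspace is a classifier $h(x)=\sign(w^Tx+b)$ on $\R^d$. It is called homogeneous when $b=0$ and inhomogeneous when $b\ne0$. Given a distribution $\cD$ of labeled examples and a sample $S\sim\cD^n$, write $\er_\cD(h)$ for the probability that $h$ errs on a fresh example and $\er_S(h)$ for the fraction of $S$ on which it errs. When the labels come from a target $h^\star$, we let $\cD$ denote the distribution of the unlabeled point. Uniform convergence asks how far apart the two errors can be when $h$ is chosen after seeing $S$.

For a class of VC-dimension $d$, the general answer follows from work of Li, Long and Srinivasan~\cite{LLS}; see \cite[Theorem~1.1]{KL}. Let $\delta<1/2$, and let $n$ exceed a large multiple of $d+\ln(1/\delta)$. With probability at least $1-\delta$, all $h$ in the class obey
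\begin{equation}\label{eq:vc}
|\er_\cD(h)-\er_S(h)|=O\left(\sqrt{\frac{\er_S(h)\bigl(d\ln(e/\er_S(h))+\ln(1/\delta)\bigr)}{n}}+\frac{d\ln(n/d)+\ln(1/\delta)}{n}\right).
\end{equation}
Kontorovich and Larsen~\cite{KL} determined when halfspaces really incur the factors $\ln(e/\er_S(h))$ and $\ln(n/d)$. The purpose of this paper is to prove their results more simply. We quote \eqref{eq:vc} only for context and never use it.

\subsection{Our Contributions}
The main result of \cite{KL} is that both factors are necessary for inhomogeneous halfspaces. We prove it in the following form, where the unspecified constant probability of \cite{KL} has become $0.99$. Throughout, $c=2^{-33}$. Constants are chosen to keep the arithmetic short and are far from optimal.

\begin{theorem}[{\cite[Theorem~1.2]{KL}}]\label{thm:realLB}
Let $n>d\ge2$. Some distribution $\cD$ on $\R^d$ and inhomogeneous target $h^\star$ have the following property. With probability at least $0.99$, there is an inhomogeneous halfspace $h$ with $\er_S(h)=0$ and $\er_\cD(h)=cd\ln(n/d)/n$.
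\end{theorem}

\begin{theorem}[{\cite[Theorem~1.3]{KL}}]\label{thm:agnLB}
Let $d\ge2$, $n>d/c$ and $d\ln(n/d)/(cn)<\tau<c$. Some distribution $\cD$ on $\R^d$ and inhomogeneous target $h^\star$ have the following property. With probability at least $0.99$, there is an inhomogeneous halfspace $h$ with $\er_\cD(h)=\tau$, $\tau/2\le\er_S(h)\le\tau$ and
\[
\er_\cD(h)-\er_S(h)\ge\frac1{40}\sqrt{\frac{\er_S(h)\,d\ln(e/\er_S(h))}{n}}.
\]
\end{theorem}

We also prove the four companion results on homogeneous halfspaces in the plane, using the boundary convention of \cite{KL} recalled in Section~\ref{sec:plane}. The first two remove the logarithms from \eqref{eq:vc}.

\begin{theorem}[{\cite[Theorem~1.4]{KL}}]\label{thm:realUB}
Fix a distribution $\cD$ on $\R^2$, a homogeneous target and $\delta\in(0,1)$. With probability at least $1-\delta$, all homogeneous halfspaces $h$ with $\er_S(h)=0$ have $\er_\cD(h)\le\ln(2/\delta)/n$.
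\end{theorem}

\begin{theorem}[{\cite[Theorem~1.5]{KL}}]\label{thm:agnUB}
Fix a distribution $\cD$ on $\R^2\times\{-1,1\}$, an integer $i\ge1$ and $\delta\in(0,1/2)$. Put $u=\ln(16/\delta)\le5\ln(1/\delta)$. With probability at least $1-\delta$, all homogeneous halfspaces $h$ with $\er_\cD(h)\in(2^{-i},2^{-i+1}]$ obey
\begin{equation}\label{eq:ub}
|\er_\cD(h)-\er_S(h)|\le9\sqrt{\frac{\er_S(h)\,u}{n}}+\frac{78u}{n}.
\end{equation}
\end{theorem}

The other two show that treating all bands at once costs a term of order exactly $\ln\ln n$.

\begin{corollary}[{\cite[Corollary~1.6]{KL}}]\label{cor:all}
Fix $\cD$ and $\delta$ as in Theorem~\ref{thm:agnUB}, and let $n\ge2$. With probability at least $1-\delta$, all homogeneous halfspaces obey \eqref{eq:ub} with
\[
u=\ln\bigl(16(\lceil\log_2n\rceil+1)/\delta\bigr)=O(\ln(1/\delta)+\ln\ln n).
\]
\end{corollary}

\begin{theorem}[{\cite[Theorem~1.7]{KL}}]\label{thm:dyadic}
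Let $\cD$ be uniform on the unit circle, fix a homogeneous target, and let $n$ exceed an absolute constant. With probability at least $0.99$, some homogeneous halfspace $h$ has $\er_\cD(h)\ge n^{-1/2}\ge(\ln\ln n)/n$ and
\[
\er_\cD(h)-\er_S(h)\ge\frac1{23}\sqrt{\frac{\er_S(h)\ln\ln n}{n}}.
\]
\end{theorem}

\paragraph{What is simpler.}
Each lower bound requires finding, among many sets, one that receives unusually few examples. For Theorem~\ref{thm:agnLB}, the proof in \cite{KL} counts such sets. It uses a reverse Chernoff bound for the first moment, negative correlation of tail events for the second, and then the Paley--Zygmund inequality. To ensure $\er_S(h)\ge\tau/2$, it proves a further lemma from \eqref{eq:vc}. Theorem~\ref{thm:dyadic} needs another argument there, which splits nested sets into disjoint layers and bounds the contribution of the inner layers.

We replace the indicator that a set is undersampled by a weight that decays geometrically with the number of examples in it. This weight is a product over the sample, so its first two moments are given by exact formulas, even when the sets overlap. Chebyshev's inequality then bounds the largest weight from both sides. One side gives the deviation and the other gives $\er_S(h)\ge\tau/2$. The result is Lemma~\ref{lem:light}, from which all three lower bounds follow.

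For Theorem~\ref{thm:agnUB}, the proof in \cite{KL} localizes each band to a wedge around a reference hypothesis, conditions on the number of examples in the wedge, and combines Bernstein's inequality with a VC bound. We observe that every error set is a disjoint union of two sets taken from four fixed nested families. This leaves only a maximal inequality for one nested family, which we prove directly. Theorem~\ref{thm:realUB} already has a short proof in \cite{KL}, and we include that argument for completeness.

\subsection{Related Work}
\paragraph{Sparse classes and halfspaces.}
Labelings with few negative points are a standard source of logarithmic lower bounds \cite{MN,ZH,HLZ}. Closest to Theorem~\ref{thm:agnLB}, apart from \cite{KL}, is the lower bound of Hanneke, Larsen and Zhivotovskiy~\cite{HLZ} for such a class, which also relies on binomial anti-concentration. The construction in \cite{KL} places points on $d/2$ orthogonal circles and is related there to one of Zhivotovskiy and Hanneke~\cite{ZH}. We use the moment curve instead. Lemma~\ref{lem:curve} is the classical neighborliness of cyclic polytopes~\cite{Gale}, a property that Massart and N\'ed\'elec~\cite{MN} already exploited in lower bounds for halfspaces. From \cite{KL} we keep the division into blocks, the use of Markov's inequality to combine blocks, and the geometrically spaced wedges.

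\paragraph{Averages of likelihood ratios.}
Bounding the variance of an averaged likelihood ratio through pairwise overlaps is a standard way to show that a testing problem is hard; see Ingster and Suslina~\cite{IS} and Addario-Berry, Broutin, Devroye and Lugosi~\cite{ABDL}. The same computation is familiar for partition functions at high temperature. We borrow it to locate an undersampled set. In the realizable case it reduces to the usual second moment count of empty bins, which is also the method of \cite{KL}.

\paragraph{Empirical distribution functions.}
Lemma~\ref{lem:chain} is a local Dvoretzky--Kiefer--Wolfowitz inequality and is not new. Bounds of this kind appear in Bartl and Mendelson~\cite{BM}, in Blanchard and Vor\'a\v{c}ek~\cite{BV}, and in Reeve~\cite{Reeve}, whose sharper result also uses Doob's inequality. The martingale in our proof is classical~\cite{SW}. For distribution functions, the $\ln\ln n$ phenomenon is known from the limit theorems of Eicker~\cite{Eicker} and Jaeschke~\cite{Jaeschke}. A non-asymptotic lower bound is proved in \cite{BM} by symmetrization and moderate deviation estimates.

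\section{Homogeneous Halfspaces in the Plane}\label{sec:plane}
Here and in Section~\ref{sec:lower}, $z_1,\dots,z_n$ are the examples, $\mu$ is their common law, and $\hat\mu(A)$ is the fraction of them that lie in $A$.

As in \cite{KL}, we regard points of the plane as directions and take the homogeneous halfspaces to be half-open semicircles. Thus $h_\alpha(x)=1$ exactly when the angle of $x$ lies in $(\alpha,\alpha+\pi]$ modulo $2\pi$. Distributions may have atoms.

\subsection{Realizable Case}
\begin{proof}[Proof of Theorem~\ref{thm:realUB}]
Rotate so that $h^\star=h_0$, and let $\psi(x)\in(0,\pi]$ be the angle of $x$ modulo $\pi$. For $\alpha\in[0,\pi)$, the halfspace $h_\alpha$ errs on $\{\psi\le\alpha\}$, and $h_{\alpha+\pi}$ errs on $\{\psi>\alpha\}$. So the error sets form two nested families.

Let $\eps=\ln(2/\delta)/n$. In either family, consider the members of measure greater than $\eps$, if there are any. Their intersection is the limit of a decreasing sequence of them, so it has measure at least $\eps$. The sample misses it with probability at most $e^{-n\eps}=\delta/2$, and otherwise meets all of these members. Add the failure probabilities of the two families.
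\end{proof}

\subsection{Agnostic Case}
Let $\phi$ be a measurable function of an example, with values in $(-\infty,\infty]$. Its \emph{threshold sets} are the sets $\{\phi\le t\}$ and $\{\phi<t\}$ for $t\in\R$. We use Doob's inequality: a nonnegative submartingale $Y_1,\dots,Y_k$ satisfies $\Pr(\max_jY_j\ge a)\le\E[Y_k]/a$ for all $a>0$.

\begin{lemma}\label{lem:chain}
Fix $\phi$, $u>0$ and $r\ge u/n$. With probability at least $1-4e^{-u}$, all threshold sets $A$ of $\phi$ with $\mu(A)<r$ satisfy $|\mu(A)-\hat\mu(A)|\le3\sqrt{ru/n}$.
\end{lemma}

\begin{proof}
First consider finitely many sets $A_1\subseteq\dots\subseteq A_k$ of measures $p_j\le\min\{r,1/2\}$, and put
\[
M_j=\sum_{t=1}^n\left(\frac{\one\{z_t\notin A_j\}}{1-p_j}-1\right)=\frac{n\,(p_j-\hat\mu(A_j))}{1-p_j}.
\]
Given which examples lie in each of $A_1,\dots,A_j$, an example outside $A_j$ is also outside $A_{j+1}$ with probability $(1-p_{j+1})/(1-p_j)$. Hence $(M_j)$ is a martingale. The summands of $M_k$ are independent and centered, lie in $[-1,1]$, and have variance $p_k/(1-p_k)\le2r$. Take $\lambda=\sqrt{u/(nr)}\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
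\[
\E[e^{\pm\lambda M_k}]\le(1+2r\lambda^2)^n\le e^{2u}.
\]
Apply Doob's inequality to $e^{\pm\lambda M_j}$ with $a=e^{3u}$. Except with probability $2e^{-u}$, every $j$ has
\[
|p_j-\hat\mu(A_j)|\le\frac{|M_j|}{n}\le\frac{3u}{\lambda n}=3\sqrt{\frac{ru}{n}}.
\]

Nested sets with measures in $(1/2,r)$ are handled by passing to their complements, at the cost of another $2e^{-u}$. So the lemma holds for any finite collection of threshold sets. By continuity of probability, it holds simultaneously for all sets $\{\phi\le q\}$ with $q$ rational and measure below $r$. Every threshold set of measure below $r$ is a monotone limit of such sets, and the bound passes to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agnUB}]
For an example $(x,y)$, let $\theta$ be the angle of $-yx$. Since $h_\alpha(-x)=-h_\alpha(x)$, the halfspace $h_\alpha$ errs exactly when $\theta\in(\alpha,\alpha+\pi]$. This semicircle contains one of the two angles $\beta\in\{0,\pi\}$. Cutting it there gives disjoint arcs $(\beta-t,\beta]$ and $(\beta,\beta+\pi-t]$. The first is a threshold set of $\beta-\theta$, reduced modulo $2\pi$ to $[0,2\pi)$. The second is a threshold set of $\theta-\beta$, reduced to $(0,2\pi]$.

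Both arcs have measure at most $\er_\cD(h_\alpha)$. Apply Lemma~\ref{lem:chain} to these four functions, with any $u>0$ and $r\ge v:=u/n$. With probability at least $1-16e^{-u}$,
\begin{equation}\label{eq:level}
\Delta(h):=|\er_\cD(h)-\er_S(h)|\le6\sqrt{rv}\qquad\text{for all $h$ with }\er_\cD(h)<r.
\end{equation}
On this event, consider any $h$ with
\begin{equation}\label{eq:match}
\er_\cD(h)<r\le2\er_\cD(h)+v.
\end{equation}
Then $\Delta(h)^2\le36v\,(2\er_S(h)+2\Delta(h)+v)$. Solving gives $\Delta(h)\le72v+\sqrt{72v\er_S(h)+36v^2}$, which implies \eqref{eq:ub}. Now take $u=\ln(16/\delta)$ and $r=2^{-i+1}+v$, so that \eqref{eq:match} holds throughout the band.
\end{proof}

\subsection{All Risk Bands at Once}
\begin{proof}[Proof of Corollary~\ref{cor:all}]
For the stated $u$, a union bound gives \eqref{eq:level} for all $r=2^jv$, $0\le j\le\lceil\log_2n\rceil$, with probability at least $1-\delta$. The largest of these values exceeds $1$. Given $h$, the smallest one above $\er_\cD(h)$ either equals $v$ or is at most $2\er_\cD(h)$. It therefore satisfies \eqref{eq:match}, and \eqref{eq:ub} follows.
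\end{proof}

\begin{remark}
Theorem~\ref{thm:agnUB} and Corollary~\ref{cor:all} remain true, with other constants, if $\sign(0)$ is a fixed label and the origin carries mass. For each label $y$, the errors away from the origin then form an open or closed semicircle, which we cut as above, setting $\phi=\infty$ on all other examples. The errors at the origin form one more fixed set.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
We need one geometric lemma and one probabilistic lemma. Let $\gamma(t)=(t,t^2,\dots,t^d)$ be the moment curve in $\R^d$.

\begin{lemma}\label{lem:curve}
For every nonempty set $T$ of at most $d/2$ integers, there is an inhomogeneous halfspace $h_T$ that labels $\gamma(t)$ with $-1$ for $t\in T$ and with $+1$ for all other integers $t$.
\end{lemma}

\begin{proof}
The polynomial $\prod_{s\in T}(t-s)^2-\frac12$ is negative on $T$ and positive on the other integers. Its degree is at most $d$ and its constant term is nonzero, so it equals $w^T\gamma(t)+b$ with $b\ne0$.
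\end{proof}

The second lemma finds an undersampled set among any $k$ sets that overlap little.

\begin{lemma}\label{lem:light}
Let $k\ge2^{32}$, and let $A_1,\dots,A_k$ have measures $p_j\in(0,1/4]$. Put $\rho_{ij}=\mu(A_i\cap A_j)/\sqrt{p_ip_j}$, and suppose that $\sum_j\rho_{ij}\le3$ for every $i$.
\begin{enumerate}
\item[(a)] If $np_j\le\frac14\ln k$ for all $j$, then with probability at least $0.999$, some $j$ has $\hat\mu(A_j)=0$.
\item[(b)] If $np_j\ge64\ln k$ for all $j$, then with probability at least $0.999$, some $j$ has
\[
\frac{p_j}{2}\le\hat\mu(A_j)\le p_j-\frac1{16}\sqrt{\frac{p_j\ln k}{n}}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ell=\ln k$ and define
\[
\eps_j=\min\left\{1,\sqrt{\frac{\ell}{4np_j}}\right\},\qquad
L_j=\prod_{t=1}^n\frac{1-\eps_j\one\{z_t\in A_j\}}{1-\eps_jp_j}.
\]
The examples are independent, so $\E[L_j]=1$ and, for all $i$ and $j$,
\[
\E[L_iL_j]=\left(1+\frac{\eps_i\eps_j\,(\mu(A_i\cap A_j)-p_ip_j)}{(1-\eps_ip_i)(1-\eps_jp_j)}\right)^{n}
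\le e^{2n\eps_i\eps_j\mu(A_i\cap A_j)}\le k^{\rho_{ij}/2}\le1+\rho_{ij}\sqrt k.
\]
The first inequality holds because the denominator is at least $9/16$. The last holds by convexity, since $0\le\rho_{ij}\le1$. Thus the average $\frac1k\sum_jL_j$ has mean $1$ and variance at most $3/\sqrt k$. By Chebyshev's inequality, it lies in $[1/2,3/2]$ except with probability $12/\sqrt k<0.001$. When it does, the largest $L_j$ satisfies
\begin{equation}\label{eq:L}
1/2\le L_j\le2k.
\end{equation}
We show that this index $j$ is the one we want.

In case (a) we have $\eps_j=1$, so $L_j>0$ means that no example lies in $A_j$.

In case (b), drop the subscript $j$. We have $np\eps^2=\ell/4$ and $\eps\le1/16$. Let $s=-\ln(1-\eps)\in[\eps,2\eps]$. Taking logarithms in the definition of $L$ gives
\[
sn\,(p-\hat\mu(A))=\ln L+K,\qquad\text{where}\quad
K=n\bigl(ps+\ln(1-\eps p)\bigr)=np\sum_{r\ge2}\frac{(1-p^{r-1})\,\eps^r}{r}.
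\]
The series is at least its first term, which is at least $3\eps^2/8$, and it is at most $\eps^2$. Hence $3\ell/32\le K\le\ell/4$. Since $\ln2\le\ell/32$, \eqref{eq:L} yields $\ell/16\le sn\,(p-\hat\mu(A))\le2\ell$. Divide by $sn$ and use $\ell/(\eps n)=2\sqrt{p\ell/n}$ to obtain
\[
\frac1{16}\sqrt{\frac{p\ell}{n}}\le p-\hat\mu(A)\le4\sqrt{\frac{p\ell}{n}}\le\frac p2.\qedhere
\]
\end{proof}

\paragraph{The hard distribution.}
Theorems~\ref{thm:realLB} and~\ref{thm:agnLB} use the same construction. Given $0<\tau\le c$, set
\[
m=\lfloor d/2\rfloor\ge d/3,\qquad p=\tau/m,\qquad k=\lfloor1/(2\tau)\rfloor\ge2^{32}.
\]
Note that $\sqrt{e/\tau}\le k\le1/\tau$. Let $\cD$ put mass $p$ on each of $\gamma(1),\dots,\gamma(2mk)$, and the remaining mass $1-2k\tau\ge0$ on $\gamma(0)$. The target $h^\star(x)=\sign(x_1+1)$ labels all of these points $+1$.

Split $\gamma(1),\dots,\gamma(2mk)$ into $2m$ blocks of $k$ points. The singletons of a block are disjoint, so they meet the overlap condition of Lemma~\ref{lem:light}. Suppose that $np$ falls under case (a) or case (b), and call a point \emph{light} if its singleton satisfies the conclusion of that case. The expected number of blocks with no light point is at most $0.002m$. By Markov's inequality, with probability at least $0.99$ there are at most $m$ such blocks, and hence at least $m$ light points. Lemma~\ref{lem:curve} then provides an inhomogeneous halfspace $h$ whose errors on the support are exactly $m$ light points. In particular, $\er_\cD(h)=mp=\tau$.

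\subsection{Realizable Case}
\begin{proof}[Proof of Theorem~\ref{thm:realLB}]
Take $\tau=cd\ln(n/d)/n$. As $\ln x\le\sqrt x$, we have $\tau\le c\sqrt{d/n}\le c$, and so $k\ge\sqrt{e/\tau}\ge(n/d)^{1/4}$. Therefore
\[
np\le3n\tau/d=3c\ln(n/d)\le\tfrac14\ln k.
\]
This is case (a). The light points do not occur in the sample, so $\er_S(h)=0$.
\end{proof}

\subsection{Agnostic Case}
\begin{proof}[Proof of Theorem~\ref{thm:agnLB}]
The assumptions give $\tau>d/n$, so $k\le n/d$ and
\[
np\ge n\tau/d\ge c^{-1}\ln(n/d)\ge64\ln k.
\]
This is case (b). Summing its conclusion over the $m$ points where $h$ errs gives $\tau/2\le\er_S(h)\le\tau$ and
\[
\er_\cD(h)-\er_S(h)\ge\frac m{16}\sqrt{\frac{p\ln k}{n}}=\frac1{16}\sqrt{\frac{\tau m\ln k}{n}}\ge\frac1{40}\sqrt{\frac{\tau d\ln(e/\tau)}{n}}.
\]
The last step uses $m\ge d/3$ and $\ln k\ge\frac12\ln(e/\tau)$. Since $x\ln(e/x)$ increases on $(0,1]$, we may replace $\tau$ by $\er_S(h)$ on the right.
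\end{proof}

\subsection{Dyadic Lower Bound in the Plane}
\begin{proof}[Proof of Theorem~\ref{thm:dyadic}]
Let $k=\lfloor\log_{16}n\rfloor$. For $1\le j\le k$, let $A_j$ be the error set of the halfspace obtained by rotating the target through the angle $\pi4^{-j}$. These sets are nested and have measures $p_j=4^{-j}\ge n^{-1/2}$. Hence $\rho_{ij}=2^{-|i-j|}$ and $\sum_j\rho_{ij}\le3$.

For large $n$ we have $k\ge2^{32}$, $np_j\ge\sqrt n\ge64\ln k$ and $\ln k\ge\frac12\ln\ln n$. By Lemma~\ref{lem:light}(b), with probability at least $0.999$ one of these halfspaces $h$ satisfies
\[
\er_\cD(h)-\er_S(h)\ge\frac1{16}\sqrt{\frac{\er_\cD(h)\ln k}{n}}\ge\frac1{23}\sqrt{\frac{\er_S(h)\ln\ln n}{n}}.\qedhere
\]
\end{proof}

\end{document}
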